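# Average-case Lower Bounds for the Adaptive Partition-based Approach on Gaussian Two-stage Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Song and Luedtke showed that a two-stage stochastic linear program with simple recourse has an exact scenario partition whose size does not depend on the number of scenarios $N$. We show that their solution guided refinement, started from a single component and run without merging, typically fails to find a small partition in a natural random model. The model has $n$ first-stage variables on a simplex, independent uniform costs, and Gaussian technology matrices whose covariance has bounded condition number. The dimension lies between a power of $\log N$ and $N$ divided by a power of $\log N$. Portfolio CVaR minimization is a special case.

In this model $n+O(1)$ components always suffice. For separable simple recourse, however, with high probability the algorithm creates $\Omega(N)$ components before any iterate is within a factor of two of optimal. For every fixed recourse whose dual feasible set is a full-dimensional polytope, it creates $\Omega(N/\log^5N)$ components. We also treat arbitrary merging rules that consult only the costs of variables already used. If such a rule reaches a factor of two in $T$ iterations, with $T$ below an explicit threshold, then its master problems have $\Omega(N/(T^3\log N))$ components in total.

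## 1 Introduction

We ask how large the partitions generated by the adaptive partition-based approach of Song and Luedtke [14] become when the data are random. The programs we consider are

$$z^*=\min_{x\in\Delta,\ u\in U}\ z(x,u):=c^\top x+\gamma^\top u+\frac1N\sum_{k=1}^N f(A^kx-u),\tag{1}$$

where $\Delta=\{x\in\mathbb R^n_+\mid \mathbf 1^\top x=1\}$, $A^k\in\mathbb R^{m\times n}$, and $U$ is either $\{0\}$ or $\mathbb R^m$. The recourse function is

$$f(w)=\min_{y\ge0}\{d^\top y\mid Wy\ge w\}=\max_{\lambda\in D}\lambda^\top w,\qquad D=\{\lambda\in\mathbb R^m_+\mid W^\top\lambda\le d\}.\tag{2}$$

We assume that $D$ is a polytope containing $\gamma$ in its interior, and we write $q$ for its number of vertices. Joint simple recourse, the case analyzed in [14], makes $D$ a simplex. Separable simple recourse ($W=I$) makes $D$ a box. When $m=1$, $D=[0,1]$ and $U=\mathbb R$, problem (1) chooses a long-only portfolio of minimum Conditional Value-at-Risk (CVaR), with tail probability $\gamma$ and scenario losses $A^k+c^\top/\gamma$ [12].

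For a partition $\mathcal N$ of the scenarios, put $A^P=\sum_{k\in P}A^k$ for $P\in\mathcal N$. The *master problem* is

$$z_{\mathcal N}=\min_{x\in\Delta,\ u\in U}\ z_{\mathcal N}(x,u):=c^\top x+\gamma^\top u+\frac1N\sum_{P\in\mathcal N}f(A^Px-|P|u).\tag{3}$$

Since $f$ is subadditive, $z_{\mathcal N}\le z^*$. As in [14], $\mathcal N$ is *completely sufficient* if equality holds.

The approach of [14] builds on work of Bienstock and Zuckerberg [1] and Espinoza and Moreno [3]. It solves (3), splits the components according to the second-stage dual solutions, possibly merges some components, and repeats. Its main theoretical support is that a completely sufficient partition of size independent of $N$ exists. The approach has since been combined with level decomposition [17] and extended to continuous distributions [4, 11]. Upper bounds on its complexity are derived in [4] from its relation to the L-shaped method. Related algorithms are used in scheduling [9] and in regression [10].

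The closest earlier lower bound is an example in Song's thesis [13], reported in [14, Section 3]. There, refinement takes $N-1$ iterations and ends with $N$ components, although three suffice. That example is a specially constructed instance. It leaves open whether small partitions are found for sampled scenarios, the setting for which the approach was designed. We know of no earlier lower bound for sampled data.

We answer this question for the Gaussian model of Section 2.3, with the algorithm started from one component. Every instance has a completely sufficient partition of size at most $n+m+q$. The following statements hold with high probability, and they concern the work done until an iterate is merely within a factor of two of optimal.

1. For separable simple recourse, including CVaR minimization, refinement without merging creates $\Omega(N)$ components. The partition grows at essentially the largest possible rate until it reaches this size (Theorem 3). The trivial upper bound $N$ is therefore the true order.
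2. For every recourse function (2), refinement without merging takes $\Theta(\log N)$ iterations and creates $\Omega(N/\log^5N)$ components (Theorem 2).
3. For a class of strategies that contains all three proposed in [14], the number of iterations and the total size of the master problems cannot both be small (Theorem 1).

The reason is as follows. Up to sampling error, the aggregated scenarios at iteration $t$ lie in a subspace of dimension $t$. Only the sampling error can make the master problem use many new variables at once, and this error is small unless the partition is large. The iterates therefore stay sparse and far from optimal, and each of them splits much of the partition again.

Several ingredients come from elsewhere. The subspace property of Gaussian conditional means underlies sliced inverse regression [8]. Lower bounds for the Frank–Wolfe method use the fact that sparse points of the simplex have large norm [7]. Small-ball estimates for random data are standard in smoothed analysis [15], and entropy increments for partitions appear in proofs of the regularity lemma [16]. For standard probabilistic tools we refer to [2, 18].

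Section 2 defines the strategies and the random model. Section 3 bounds the rate at which new variables enter. Section 4 proves the bounds for general recourse, and Section 5 proves the linear bound. Section 6 discusses the scope of the results.

## 2 Solution guided strategies and the random model

### 2.1 Existence of a small partition

By linear programming duality, a feasible $(x,u)$ solves (3) if and only if there are multipliers $\lambda^P\in D$ and $\nu\in\mathbb R$ such that

$$\lambda^P\text{ maximizes }\lambda^\top(A^Px-|P|u)\text{ over }D,\quad\forall P\in\mathcal N,\tag{4a}$$

$$c+g\ge\nu\mathbf 1,\text{ with equality on }\operatorname{supp}x,\quad\text{where }g:=\frac1N\sum_{P}(A^P)^\top\lambda^P,\tag{4b}$$

$$\frac1N\sum_P|P|\lambda^P=\gamma\quad\text{if }U=\mathbb R^m.\tag{4c}$$

For comparison with our lower bounds, we restate the extreme point argument of [14, Propositions 2 and 4] in this setting.

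**Proposition 1** *Problem (1) has a completely sufficient partition with at most $n+m+q$ components.*

Proof: Take an optimal $(x,u)$ and multipliers $\lambda^k$ for the partition into singletons. The multipliers that satisfy (4a) and give the same sums $\sum_k(A^k)^\top\lambda^k$ and $\sum_k\lambda^k$ form a polytope. It is a product of faces of $D$ cut by $n+m$ equations, so at any of its vertices all but $n+m$ of the $\lambda^k$ are vertices of $D$. Group scenarios with equal multipliers. For this partition, (4) still holds at $(x,u)$, and the objective value is unchanged. □

### 2.2 Solution guided strategies

The *label* of a matrix $A$ at $(x,u)$ is the lexicographically smallest vertex of $D$ that maximizes $\lambda^\top(Ax-u)$. The *fully complete refinement* of a partition at $(x,u)$ splits every component according to the labels of its scenarios.

Let $\mathcal N_0$ have a single component. At iteration $t=0,1,\dots$, let $(x^t,u^t)$ solve (3) with partition $\mathcal N_t$. Define the variables used so far and the *entering* variables by

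$$S_t=\bigcup_{s\le t}\operatorname{supp}x^s,\qquad B_t=S_t\setminus S_{t-1},\qquad S_{-1}=\emptyset.$$

**Definition 1** *A strategy is* solution guided *if, for every $t$:*

1. *each component of $\mathcal N_{t+1}$ is a union of components of the fully complete refinement of $\mathcal N_t$ at $(x^t,u^t)$;*
2. *$\mathcal N_{t+1}$, and the choice of $u^t$ in case of ties, are measurable functions of the scenario matrices, of $x^0,\dots,x^t$, and of the costs $(c_i)_{i\in S_t}$.*

The strategy *No-Merge* of [14] always takes the fully complete refinement. *Merge-All* first merges components with equal $\lambda^P$, whenever the bound has improved. *Merge-Partial* merges in this way when the iterate is the best so far, and otherwise refines only the components with the largest gaps.

All three satisfy the first condition. The objective values they use involve only costs in $S_t$. We break ties in $u$ lexicographically, which does not involve $c$ once $x^t$ is known. The next lemma shows that their use of the multipliers is also consistent with the second condition.

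**Lemma 1** *For almost all $(A^1,\dots,A^N,c)$ and every partition, the optimal $x$ in (3) is unique. Moreover, the multipliers $\lambda^P$ are determined by the scenario matrices, the optimal $(x,u)$, and the costs on $\operatorname{supp}x$.*

Proof: The value $z_{\mathcal N}$ is a finite concave function of $c$, and every optimal $x$ is a supergradient. Such a function is differentiable almost everywhere, which gives uniqueness.

Fix a partition, a nonempty index set $J$, and faces $F_P$ of $D$. Let $L_P=\operatorname{span}(F_P-F_P)$. On the affine set of $(x,u)$ with $\operatorname{supp}x\subseteq J$, $\mathbf 1^\top x=1$ and $u\in U$, consider

$$\Phi(x,u)=\big(\operatorname{proj}_{L_P}(A^Px-|P|u)\big)_{P}\in\prod_PL_P.$$

Since $x\ne0$, this map is a submersion when the matrices are also regarded as variables. By the parametric transversality theorem [6], for almost all matrices the derivative of $\Phi$ with respect to $(x,u)$ is surjective wherever $\Phi=0$. There are finitely many choices of partition, $J$ and faces, so we may assume this for all of them.

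Now let $(x,u)$ be optimal, $J=\operatorname{supp}x$, and $F_P$ the face of maximizers in (4a). Then $\Phi(x,u)=0$. Suppose that two families of multipliers satisfy (4a), (4c) and the equations of (4b) on $J$. Their difference lies in $\prod_PL_P$ and is orthogonal to the range of the derivative, so it is zero. □

We let a strategy run indefinitely and define

$$\tau=\min\{t\mid z(x^t,u^t)\le2z^*\},\qquad M_t=\sum_{s\le t}|\mathcal N_s|.$$

When $z^*>0$, a stopping rule that requires a relative gap of at most $1/2$ cannot stop before iteration $\tau$.

### 2.3 The random model

Write $\ell=\log N$, with natural logarithms. Fix $D$, $\gamma$ and $K\ge1$. We assume:

- **(A1)** All rows of $A^1,\dots,A^N$ are independent centered Gaussian vectors with covariance $\Sigma$, where $I\preceq\Sigma\preceq KI$.
- **(A2)** The costs $c_i$ are uniform on $[0,n\kappa^{-3/2}]$, and are independent of each other and of the matrices.
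- **(A3)** $\ell^5\le\kappa\le n\le N/\ell^9$.

The parameter $\kappa$ sets the scale of the costs and acts as an effective dimension. The choice $\kappa=n^{2/3}$ gives costs uniform on $[0,1]$.

The letter $C$ denotes a positive constant that depends only on $D$, $\gamma$ and $K$, and may change from line to line. We take $N$ sufficiently large in terms of these data. *With high probability* means with probability at least $1-C/N$.

We write $\hat{\mathbb E}\,\psi(A)=\frac1N\sum_k\psi(A^k)$. In $\mathbb E\,\psi(A)$, the matrix $A$ is a fresh sample with rows $a_1^\top,\dots,a_m^\top$, and all iterates are held fixed. Norms are Euclidean for vectors and Frobenius for matrices.

## 3 The rate at which variables enter

### 3.1 Sampling error of the aggregated scenarios

The partitions depend on the sample, so we need error bounds that hold for all partitions a strategy could produce.

**Definition 2** *A finite partition of $\mathbb R^{m\times n}$ into regions is* $\epsilon$-accurate *if every $\psi:\mathbb R^{m\times n}\to[-1,1]$ that is constant on each region satisfies*

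$$|\hat{\mathbb E}\psi-\mathbb E\psi|\le\epsilon,\qquad\|\hat{\mathbb E}[\psi A]-\mathbb E[\psi A]\|\le\epsilon.$$

To each $\mathcal N_t$ we attach a partition $\mathcal R_t$ of $\mathbb R^{m\times n}$, with one region per component. The partition $\mathcal R_0$ has one region. To obtain $\mathcal R_{t+1}$, split each region of $\mathcal R_t$ by the label at $(x^t,u^t)$. Assign each piece to the component of $\mathcal N_{t+1}$ that contains its scenarios, and assign pieces without scenarios to the first component. The region of $\mathcal R_t$ containing $A$ then depends only on $Ax^0,\dots,Ax^{t-1}$.

**Lemma 2** *With high probability over the scenario matrices, the following hold.*

*(a) For every $j\le\log_2N$, the partition cut out by any $j$ halfspaces is $C\sqrt{(2^j+n\ell^2)/N}$-accurate.*

*(b) For every $c$, every solution guided strategy and every $t$ with $M_t\le N$, the partition $\mathcal R_t$ is $C\sqrt{(M_t+n(t+1))\ell/N}$-accurate.*

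Proof: Let $\mathcal C$ be a class of sets with at most $e^h$ distinct traces on any $N$ points, where $h\ge n+\ell$. The classes below have finite-dimensional Borel parametrizations, so all suprema are measurable. Write $A=\xi\Sigma^{1/2}$ with $\xi$ standard Gaussian, and put $\zeta=(1,\xi)\in\mathbb R^{mn+1}$. We claim that, with probability at least $1-N^{-3}$,

$$\sup_{Q\in\mathcal C}\|(\hat{\mathbb E}-\mathbb E)[1_Q\zeta]\|\le C\sqrt{h/N}.\tag{5}$$

No class has more than $2^N$ traces, so we may assume $h\le N$. Fix a unit vector $v$ and $0<\theta\le1/3$. Symmetrizing with independent signs $\sigma_k$ and then summing over traces gives

$$\mathbb E\exp\Big(\theta N\sup_Q(\hat{\mathbb E}-\mathbb E)[1_Qv^\top\zeta]\Big)\le\mathbb E\sup_Q\exp\Big(2\theta\sum_k\sigma_k1_Q(A^k)v^\top\zeta^k\Big)\le e^h\Big(\mathbb E\,e^{2\theta^2(v^\top\zeta)^2}\Big)^N.$$

We have $(v^\top\zeta)^2\le1+Z^2$ for a standard normal $Z$. The last expectation is therefore at most $e^{2\theta^2}(1-4\theta^2)^{-1/2}\le e^{6\theta^2}$.

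Let $v$ range over a $1/2$-net of the sphere with at most $5^{mn+1}$ points. The left side of (5) then exceeds $2\epsilon$ with probability at most $5^{mn+1}\exp(h+6N\theta^2-N\theta\epsilon)$. Taking $\theta=\frac13\sqrt{h/N}$ and $\epsilon=C\sqrt{h/N}$ proves the claim.

Each $\psi$ in Definition 2 is a convex combination of functions $1_Q-1_{Q^c}$, where $Q$ is a union of regions. It remains to count the traces of such unions. By Sauer's lemma, halfspaces have at most $(N+1)^{mn+1}$ traces.

For (a), we choose $j$ halfspaces and one of at most $2^{2^j}$ unions. Hence $h=C(2^j+n\ell^2)$ suffices.

For (b), fix $t<M\le N$, and consider all constructions with $t$ rounds and $M_t=M$. The labels in one round are determined by at most $q^2$ halfspaces $\{A\mid(\lambda-\lambda')^\top(Ax-u)>0\}$. There are at most $2^M$ sequences of partition sizes, $M^{qM}$ assignments of pieces to regions, and $2^M$ final unions. Hence $h=C(M+n(t+1))\ell$ suffices.

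A union bound over $j$, $t$ and $M$ completes the proof. □

### 3.2 Near-optimal solutions use many variables

Put $\eta=\sqrt{n\ell^2/N}$, so that $\eta\le\ell^{-7/2}$.

**Lemma 3** *There is a constant $\beta>0$ such that, with high probability, the following hold for all $x\in\Delta$, $u\in U$ and partitions $\mathcal N$.*

*(a) $\frac1N\sum_{P\in\mathcal N}\|A^Px-|P|u\|\le z_{\mathcal N}(x,u)/r+C\eta\|x\|$, where $r$ is the distance from $\gamma$ to the boundary of $D$.*

*(b) $z(x,u)\ge(\|x\|+\|u\|)/C$, and $(\hat{\mathbb E}\|Ax-u\|^2)^{1/2}\le C(\|x\|+\|u\|)$.*

*(c) $0<z^*\le C\kappa^{-1/2}$.*

*(d) If $z(x,u)\le2z^*$, then $|\operatorname{supp}x|\ge\beta\kappa$.*

Proof: (a) Substitute $f(w)\ge\gamma^\top w+r\|w\|$ into (3). The terms $\gamma^\top u$ cancel, and $c^\top x\ge0$. The remaining linear term is $\gamma^\top\hat{\mathbb E}[A]x$, and $\|\hat{\mathbb E}A\|\le C\eta$ by Lemma 2(a).

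(b) Apply Lemma 2(a) with $\psi=1$ on $\{a_i^\top x>u_i\}$ and $\psi=-1$ elsewhere. This gives

$$\hat{\mathbb E}|a_i^\top x-u_i|\ge\mathbb E|a_i^\top x-u_i|-C\eta(\|x\|+|u_i|).$$

The expectation on the right is at least $\max\{\sqrt{2/\pi}\,\|x\|,|u_i|\}$. Choosing $i$ to maximize $|u_i|$ yields $\hat{\mathbb E}\|Ax-u\|\ge(\|x\|+\|u\|)/C$. Part (a), for the partition into singletons, now gives the first bound. The second holds because an $mN\times n$ standard Gaussian matrix has operator norm at most $C\sqrt N$ with high probability [18].

(c) Positivity follows from (b). The number of indices with $c_i\le\kappa^{-1/2}$ is binomial with mean $\kappa$, so it is at least $\kappa/2$ with probability at least $1-e^{-\kappa/8}$. Let $x$ be uniform on these indices. Then $\|x\|\le\sqrt{2/\kappa}$. Since $f(w)\le C\|w\|$, part (b) gives $z(x,0)\le C\kappa^{-1/2}$.

(d) Combine (b) and (c) with $\|x\|\ge|\operatorname{supp}x|^{-1/2}$. □

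### 3.3 Few variables enter while the sampling error is small

Let $H_t\subseteq\mathbb R^{B_t}$ be the span of the restrictions to $B_t$ of $\mathbf 1,\Sigma x^0,\dots,\Sigma x^{t-1}$. Define

$$\rho_t=\operatorname{dist}(c_{B_t},H_t),$$

with $\rho_t=0$ if $B_t$ is empty. We have $\dim H_t\le p_t$, where $p_t=t+1$. If $\Sigma$ is diagonal, then $\Sigma x^s$ vanishes on $B_t$ for $s<t$, and we take $p_t=1$ instead.

We first show that the costs of the entering variables must lie close to this subspace.

**Lemma 4** *Let $\mathcal R$ be an $\epsilon$-accurate partition whose nonempty traces on the scenarios are the components of $\mathcal N_t$. Suppose that the region containing $A$ depends only on $Ax^0,\dots,Ax^{t-1}$. Then $\rho_t\le C\epsilon$.*

Proof: Take multipliers satisfying (4) at iteration $t$. Set $\lambda(A)=\lambda^P$ on the region with trace $P$, and $\lambda(A)=\gamma$ on regions without scenarios. Then $g=\hat{\mathbb E}[A^\top\lambda(A)]$. Applying Definition 2 to each suitably scaled coordinate of $\lambda(A)$ shows that $g$ is within $C\epsilon$ of $\bar g=\mathbb E[A^\top\lambda(A)]$.

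Let $v$ be orthogonal to $\Sigma x^0,\dots,\Sigma x^{t-1}$. The Gaussian vector $Av$ is uncorrelated with $(Ax^0,\dots,Ax^{t-1})$, and hence independent of $\lambda(A)$. Thus $v^\top\bar g=0$, and so $\bar g\in\operatorname{span}\{\Sigma x^0,\dots,\Sigma x^{t-1}\}$. Finally, $B_t\subseteq\operatorname{supp}x^t$, so (4b) gives $c_{B_t}=(\nu\mathbf 1-g)_{B_t}$. □

Many random costs are unlikely to lie near a fixed subspace of low dimension. Here, however, both $B_t$ and $H_t$ depend on $c$. We remove this dependence by guessing the entire sequence of entering sets.

**Lemma 5** *Fix the scenario matrices, a solution guided strategy, an index $t$, and numbers $\epsilon_0,\dots,\epsilon_t>0$. With probability at least $1-N^{-3}$ over $c$, if $\rho_s\le\epsilon_s$ for all $s\le t$, then*

$$|S_t|\le\sum_{s\le t}\big(12\,\kappa\,\epsilon_s^{2/3}+6p_s\ell\big).\tag{6}$$

Proof: Let $\phi=\kappa^{3/2}/n$ be the density of each cost. We begin with a fixed index set $B$ of size $b$ and a fixed subspace $H\subseteq\mathbb R^B$ of dimension at most $p$, where $b\ge2p\ge2$.

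Put $j=b-p\ge b/2$, and let $R$ be a $j\times b$ matrix whose rows are orthonormal and orthogonal to $H$. By the Cauchy–Binet formula, the squares of its $j\times j$ minors sum to one. There are at most $2^b\le4^j$ minors, so one has absolute value at least $2^{-j}$. Conditioning on the costs outside that minor shows that $Rc_B$ has density at most $(2\phi)^j$. A ball of radius $\epsilon$ in $\mathbb R^j$ has volume at most $(\epsilon\sqrt{2\pi e/j})^j$. Therefore

$$\mathbb P(\operatorname{dist}(c_B,H)\le\epsilon)\le(12\phi\epsilon/\sqrt b)^{b-p}.\tag{7}$$

For $b\ge2p_s$, let $\pi_s(b)$ be the right side of (7) with $p=p_s$ and $\epsilon=\epsilon_s$. For $b<2p_s$, let $\pi_s(b)=1$.

Next fix disjoint sets $\tilde B_0,\dots,\tilde B_t$ with $\tilde B_0\ne\emptyset$. Define an auxiliary run of the strategy in which the master problem at iteration $s$ has the additional constraint

$$\operatorname{supp}x\subseteq\tilde B_0\cup\dots\cup\tilde B_s.$$

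The functions in Definition 1 are extended in any measurable way to inputs that do not occur in a true run. As in Lemma 1, the auxiliary solutions $\tilde x^s$ are almost surely unique. By induction and the second condition of Definition 1, $\tilde x^s$ depends only on the costs in $\tilde B_0\cup\dots\cup\tilde B_s$.

Define $\tilde H_s$ and $\tilde\rho_s$ from $\tilde B_s$ and $\tilde x^0,\dots,\tilde x^{s-1}$. The costs in $\tilde B_0\cup\dots\cup\tilde B_{s-1}$ determine $\tilde H_s$ and $\tilde\rho_0,\dots,\tilde\rho_{s-1}$, and they are independent of $c_{\tilde B_s}$. Successive conditioning and (7) give

$$\mathbb P(\tilde\rho_s\le\epsilon_s\ \ \forall s\le t)\le\prod_{s\le t}\pi_s(|\tilde B_s|).$$

If the true run has $B_s=\tilde B_s$ for all $s\le t$, then its solutions satisfy the additional constraints. By uniqueness, the two runs then coincide through iteration $t$. Let $\mathcal E$ be the event that $\rho_s\le\epsilon_s$ for all $s\le t$. Summing over the sequences $(\tilde B_s)$ gives

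$$\mathbb E\big[e^{|S_t|}1_{\mathcal E}\big]\le\prod_{s\le t}\ \sum_{b=0}^ne^b\binom nb\pi_s(b).\tag{8}$$

We bound one factor, dropping the subscript $s$. Terms with $b<2p$ are at most $(en)^{2p}$. For $b\ge2p$, put $y=(12e^2)^{2/3}\kappa\epsilon^{2/3}\le20\kappa\epsilon^{2/3}$. Using $\binom nb\le(en/b)^b$ and $n\phi=\kappa^{3/2}$, we obtain

$$e^b\binom nb\pi(b)\le(e^2n)^p(y/b)^{3(b-p)/2}\le(e^2n)^p\max\{1,(y/b)^{3b/2}\}\le(en)^{2p}e^{3y/(2e)}.$$

Each factor of (8) is thus at most $N^{3p_s}\exp(12\kappa\epsilon_s^{2/3})$. By Markov's inequality, the probability that $\mathcal E$ holds and (6) fails is at most $N^{-3}$. □

## 4 A trade-off between iterations and partition size

We now combine these lemmas for a general recourse function and a general strategy.

**Theorem 1** *Assume (A1)–(A3). There is $\delta>0$, depending only on $D$, $\gamma$ and $K$, with the following property. For each solution guided strategy, with high probability the number of iterations $T=\tau+1$ satisfies*

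$$T\ge\delta\min\left\{\Big(\frac\kappa{\log N}\Big)^{1/2},\Big(\frac N{n\log N}\Big)^{1/4}\right\}\qquad\text{or}\qquad\sum_{t\le\tau}|\mathcal N_t|\ge\frac{\delta N}{T^3\log N}.\tag{9}$$

*If $\Sigma$ is diagonal, $(\kappa/\log N)^{1/2}$ may be replaced by $\kappa/\log N$.*

Proof: Let $\delta\le1$, and suppose that both inequalities fail. Then $T\le N$, $M_\tau\le N$, and

$$(M_\tau+nT)\ell/N\le(\delta+\delta^4)T^{-3}.$$

Lemmas 2(b) and 4 give $\rho_s\le C\delta^{1/2}T^{-3/2}$ for every $s\le\tau$. Apply Lemma 5 with these thresholds, taking a union bound over the possible values of $T$. We obtain

$$|S_\tau|\le C\delta^{1/3}\kappa+6\ell\sum_{s<T}p_s.$$

In general the last term is at most $6\ell T^2\le6\delta^2\kappa$. In the diagonal case it is $6\ell T\le6\delta\kappa$. For small $\delta$ we therefore have $|S_\tau|<\beta\kappa$, contrary to Lemma 3(d). □

For example, let $\Sigma$ be diagonal, $\kappa=n$ and $N\ge n^5$. Then every solution guided strategy that keeps $O(n)$ components needs $\Omega(n/\log N)$ iterations. No-Merge lies at the other end of the trade-off.

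**Theorem 2** *Assume (A1)–(A3). With high probability, No-Merge satisfies*

$$\frac{\log N}{C}\le\tau\le C\log N,\qquad|\mathcal N_\tau|\ge\frac N{C\log^5N}.$$

Proof: Let $t<\tau$, and put $w^k=A^kx^t-u^t$. Since $z_{\mathcal N_t}\le z^*<z(x^t,u^t)/2$, Lemma 3(b) gives

$$z(x^t,u^t)-z_{\mathcal N_t}\ge(\|x^t\|+\|u^t\|)/C.$$

Let $\lambda^k$ be the label of scenario $k$, and let $\mu^P$ be a most frequent label in $P\in\mathcal N_t$. Let $\alpha$ be the fraction of all scenarios whose label differs from the $\mu^P$ of their component. We have $f(\sum_{k\in P}w^k)\ge\sum_{k\in P}(\mu^P)^\top w^k$. The Cauchy–Schwarz inequality and Lemma 3(b) then give

$$z(x^t,u^t)-z_{\mathcal N_t}\le\frac1N\sum_P\sum_{k\in P}(\lambda^k-\mu^P)^\top w^k\le C\sqrt\alpha\,(\|x^t\|+\|u^t\|).$$

Hence $\alpha\ge1/C$.

Let $h_t$ be the entropy of the component of $\mathcal N_t$ that contains a uniformly random scenario. Then $h_{t+1}-h_t$ is the conditional entropy of the label given the component. A distribution whose largest probability is $p$ has entropy at least $-\log p\ge1-p$. Therefore $h_{t+1}-h_t\ge\alpha$. Since $h_t\le\ell$ for all $t$, we conclude that $\tau\le C\ell$.

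By (A3), the first inequality in (9) requires $T\ge\delta\ell^2$, so the second must hold. The partition sizes are nondecreasing, and thus $|\mathcal N_\tau|\ge M_\tau/T\ge N/(C\ell^5)$. The lower bound on $\tau$ follows from $|\mathcal N_\tau|\le q^\tau$. □

## 5 Partitions of linear size for separable simple recourse

In this section $D$ is a box, which is always the case when $m=1$. Then $q=2^m$, and the label of $A$ records which of the inequalities $a_i^\top x>u_i$ hold. A refinement multiplies the partition size by at most $q$, so $|\mathcal N_t|\le q^t$.

We show that this bound is essentially attained, because the iterates are nearly orthogonal in the inner product defined by $\Sigma$. The following lemma derives near orthogonality from the fact that earlier signs predict a new residual poorly.

**Lemma 6** *Let $Z_0,\dots,Z_t$ be centered jointly Gaussian variables with unit variances. Let $G$ be the covariance matrix of $Z_0,\dots,Z_{t-1}$, and assume $\|G-I\|\le1/2$. For $s<t$, let $|\theta_s|\le1$, $Y_s=\operatorname{sign}(Z_s-\theta_s)$ and $b_s=\mathbb E[Z_sZ_t]$. Then $F=\mathbb E[Z_t\mid Y_0,\dots,Y_{t-1}]$ satisfies $\|b\|\le130\,\mathbb E|F|$.*

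Proof: We may assume $b\ne0$. Put $Y=\sum_{s<t}b_s(Y_s-\mathbb EY_s)$. We have $\mathbb E[Y_sZ_t]=b_s\sqrt{2/\pi}\,e^{-\theta_s^2/2}$, so

$$\mathbb E[YF]=\mathbb E[YZ_t]\ge0.4\|b\|^2.$$

Gebelein's inequality [5] states that the correlation between functions of two jointly Gaussian variables is at most the absolute correlation of those variables. Hence $|\operatorname{Cov}(Y_s,Y_{s'})|\le|G_{ss'}|$, and

$$\mathbb EY^2\le(1+\|G-I\|)\|b\|^2\le1.5\|b\|^2.$$

The Cauchy–Schwarz inequality now gives $(\mathbb EF^2)^{1/2}\ge0.3\|b\|$.

The variable $Z'=\mathbb E[Z_t\mid Z_0,\dots,Z_{t-1}]$ is centered Gaussian with variance $b^\top G^{-1}b\le2\|b\|^2$. Since $F$ is a conditional expectation of $Z'$, we have $\mathbb EF^4\le12\|b\|^4$. By Hölder's inequality,

$$\mathbb E|F|\ge(\mathbb EF^2)^{3/2}/(\mathbb EF^4)^{1/2}\ge\|b\|/130.\qquad\square$$

**Theorem 3** *Assume (A1)–(A3), and let $D$ be a box. There is $\delta>0$, depending only on $D$, $\gamma$ and $K$, such that with high probability No-Merge has the following property. For every $t$ with $q^t\le\delta N$, we have $\tau>t$ and*

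$$|\mathcal N_t|\ge q^t\Big(1-C(q^t/N)^{1/6}-C(\log N)^{-1/6}\Big).\tag{10}$$

*Moreover, $|\mathcal N_\tau|\ge\delta N/(2q)$.*

Proof: Throughout, $q^t\le\delta N$, where $\delta\le1$ is chosen small at the end. The constants $C$ do not depend on $\delta$. Define $\omega_t>0$ by

$$\omega_t^2=(q^t/N)^{1/3}+\ell^{-4/3}.$$

Since $t\le C\ell$, summing a geometric series gives

$$\sum_{s\le t}\omega_s^2\le C\big((q^t/N)^{1/3}+\ell^{-1/3}\big).\tag{11}$$

*Step 1: the iterates are sparse.* Let $\mathcal O_t$ be the partition of $\mathbb R^{m\times n}$ cut out by the $mt$ halfspaces $\{a_i^\top x^s>u_i^s\}$, for $i\le m$ and $s<t$. Its nonempty traces are the components of $\mathcal N_t$. By Lemma 2(a) and (A3), it is $C\epsilon_t$-accurate, where

$$\epsilon_t=(q^t/N+\ell^{-7})^{1/2}\le\omega_t.$$

Lemma 4 gives $\rho_t\le C\epsilon_t$. Lemma 5, with a union bound over $t$, then gives

$$\frac{|S_t|}\kappa\le C\sum_{s\le t}\big((q^s/N)^{1/3}+\ell^{-7/3}\big)+\frac{C\ell^3}\kappa\le C\omega_t^2.\tag{12}$$

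For small $\delta$ the right side is less than $\beta$. Lemma 3(d) therefore shows that $\tau>t$.

*Step 2: the aggregated residuals are small.* Since $\|x^t\|\ge|S_t|^{-1/2}$, inequality (12) and Lemma 3(c) give $z_{\mathcal N_t}\le z^*\le C\omega_t\|x^t\|$. By Lemma 3(a),

$$\frac1N\sum_{P\in\mathcal N_t}\|A^Px^t-|P|u^t\|\le C\omega_t\|x^t\|.$$

The left side is at least $\|\hat{\mathbb E}[A]x^t-u^t\|$, and $\|\hat{\mathbb E}A\|\le C\omega_t$. It follows that

$$\|u^t\|\le C\omega_t\|x^t\|,\qquad\frac1N\sum_{P\in\mathcal N_t}\|A^Px^t\|\le C\omega_t\|x^t\|.\tag{13}$$

*Step 3: the iterates are nearly orthogonal.* Let $v_s=((x^s)^\top\Sigma x^s)^{1/2}$, so that $v_s\ge\|x^s\|$. For a fresh matrix $A$, put

$$Z_{s,i}=a_i^\top x^s/v_s,\qquad\theta_{s,i}=u_i^s/v_s.$$

By (13), $|\theta_{s,i}|\le C\omega_s\le1$. Let $G_t$ be the covariance matrix of $(Z_{s,i})_{s<t}$, which is the same for every row $i$.

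Let $F$ be the conditional expectation of $Z_{t,1}$ given the indicators of the events $Z_{s,1}>\theta_{s,1}$, $s<t$. The function $\psi=\operatorname{sign}F$ is constant on the regions of $\mathcal O_t$, and hence on the components of $\mathcal N_t$. The accuracy of $\mathcal O_t$ and (13) give

$$\mathbb E|F|=\mathbb E[\psi Z_{t,1}]\le\hat{\mathbb E}[\psi Z_{t,1}]+C\epsilon_t\le C\omega_t.$$

If $\|G_t-I\|\le1/2$, Lemma 6 therefore yields $\|G_{t+1}-I\|^2\le\|G_t-I\|^2+C\omega_t^2$. Starting from $G_1=I$, induction gives

$$\|G_t-I\|^2\le C\sum_{s<t}\omega_s^2\le\frac14,\tag{14}$$

where the last inequality holds for small $\delta$ by (11).

*Step 4: most sign patterns occur in the sample.* Consider the Gaussian vector $(Z_{s,i}-\theta_{s,i})_{s<t,\,i\le m}$. Its covariance matrix consists of $m$ diagonal blocks equal to $G_t$, and $G_t$ has unit diagonal. Its relative entropy with respect to the standard Gaussian law is therefore

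$$\frac12\sum_{s,i}\theta_{s,i}^2-\frac m2\log\det G_t.$$

The eigenvalues of $G_t-I$ sum to zero and lie in $[-1/2,1/2]$. On this interval $-\log(1+y)\le-y+y^2$, so $-\log\det G_t\le\|G_t-I\|^2$. By (14) and Pinsker's inequality, the total variation distance between the two laws is at most $C(\sum_{s<t}\omega_s^2)^{1/2}$.

Let $Q$ be the union of the regions of $\mathcal O_t$ that contain a scenario. It corresponds to $|\mathcal N_t|$ orthants, each of probability $q^{-t}$ under the standard Gaussian law. Using the accuracy of $\mathcal O_t$ once more, we get

$$1=\hat{\mathbb E}1_Q\le\mathbb E1_Q+C\epsilon_t\le\frac{|\mathcal N_t|}{q^t}+C\Big(\sum_{s\le t}\omega_s^2\Big)^{1/2}.$$

Together with (11), this proves (10).

Finally, choose $\delta$ so that the factor in parentheses in (10) is at least $1/2$, and take the largest $t$ with $q^t\le\delta N$. Then $|\mathcal N_\tau|\ge|\mathcal N_t|\ge q^t/2\ge\delta N/(2q)$. □

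## 6 Scope of the lower bounds

### 6.1 The role of the trial points

Splitting by second-stage dual solutions is not itself the obstacle. When $U=\{0\}$, a single refinement at a well chosen point gives an almost exact bound.

**Proposition 2** *Assume (A1)–(A3) and $U=\{0\}$. Let $\bar x$ minimize $c^\top x+\mathbb Ef(Ax)$ over $\Delta$, and let $\mathcal N$ be the fully complete refinement of $\mathcal N_0$ at $(\bar x,0)$. Then $|\mathcal N|\le q$, and with high probability $z_{\mathcal N}\ge(1-C\ell^{-4})z^*$.*

Proof: Let $\lambda(A)$ be the label at $(\bar x,0)$. Put $\bar g=\mathbb E[A^\top\lambda(A)]$ and $\hat g=\hat{\mathbb E}[A^\top\lambda(A)]$. Since $A\bar x$ has a density, $\mathbb Ef(Ax)$ is differentiable at $\bar x$ with gradient $\bar g$. The optimality of $\bar x$ gives $\min_i(c+\bar g)_i=(c+\bar g)^\top\bar x$.

The point $\bar x$ is independent of the scenarios, and each coordinate of $A^\top\lambda(A)$ has sub-Gaussian norm at most $C$. Hence $\|\hat g-\bar g\|_\infty\le C\sqrt{\ell/N}$ with high probability. The label is constant on each component, so $z_{\mathcal N}(x,0)\ge(c+\hat g)^\top x$ for all $x$. Also $z(\bar x,0)=(c+\hat g)^\top\bar x$. Therefore

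$$z_{\mathcal N}\ge\min_i(c+\hat g)_i\ge z(\bar x,0)-C\sqrt{\ell/N}\ge z^*-C\sqrt{\ell/N}.$$

Finally, $z^*\ge n^{-1/2}/C$ by Lemma 3(b), and $\sqrt{n\ell/N}\le\ell^{-4}$. □

Thus, for $m=1$ and $U=\{0\}$, two components give a bound of $(1-o(1))z^*$ on the same instances for which No-Merge creates $\Omega(N)$ components.

### 6.2 The role of the dimension

Some lower bound on $n$ in terms of $\log N$ is needed in Theorems 2 and 3. The proof that $\tau\le C\ell$ used only Lemma 3(b), which requires just (A1), $c\ge0$ and $n\le N/\ell^9$. The partition $\mathcal N_\tau$ is determined by at most $q^2\tau$ halfspaces in $\mathbb R^{mn}$, so $|\mathcal N_\tau|\le(C\ell)^{mn}$. This is $N^{o(1)}$ when $n=o(\log N/\log\log N)$. We have not tried to optimize the powers of $\log N$ in (A3).

### 6.3 Relationship to reported experiments

The trade-off in Section 4 resembles the behavior reported in [14, Table 5]. On the instance c2-L, as $N$ rises from 10,000 to 50,000, No-Merge takes 14 to 16 iterations, and its average partition size rises from 821 to 2848. Merge-Partial keeps the average size below 175 but takes 205 to 303 iterations. The comparison is only qualitative, since those instances are not drawn from our model and our bounds are asymptotic.

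## 7 Concluding remarks

The guarantee of a small completely sufficient partition in [14] does not extend to the partitions that refinement generates, even on average. Under (A1)–(A3), and with separable simple recourse, No-Merge reduces the number of scenarios by at most a constant factor. For any other recourse function of the form (2), it reduces the number by at most a polylogarithmic factor. Merging is subject to the trade-off (9).

Several questions remain. We do not know whether the factor $\log^5N$ in Theorem 2 can be removed, or whether the exponent of $T$ in (9) is sharp. Our proofs use a random technology matrix, and they say nothing about programs in which only the right-hand side is random. They also do not cover regularized master problems such as those of [17]. Proposition 2 suggests that a better choice of trial points is a promising way to avoid these lower bounds.
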